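\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Privacy amplification by robust aggregation:\\ composite quantiles and a one-third threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
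When $m$ machines add Gaussian noise to their statistics and only the average is broadcast, the Gaussian privacy parameter improves by the factor $\sqrt m$. We ask how much of this gain survives when the average is replaced by a Byzantine-robust rule. Write the worst-case gain as $\sqrt A$. The distributed composite quantile (DCQ) estimator has $A\le 2$, however many quantile levels it uses. The average of $K$ equally spaced sample quantiles has $A\sim 1+K^2/m$, uniformly in $K$. If $f$ Byzantine machines attack privacy, every monotone rule that tolerates them has $A\le\max\{1,m-3f\}$, and the trimmed mean has $A\asymp 1+(m-3f)_+^2/m$. Monotone robust aggregation can therefore match the order of averaging exactly when the Byzantine proportion stays below one third. In that range, a modified DCQ estimator has $A$ of order at least $m$ and keeps the asymptotic relative efficiency $3/\pi$, with no further noise. The privacy guarantees are non-asymptotic and free of the dimension.
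\end{abstract}

\section{Introduction}

Distributed estimation from sensitive data has to meet two requirements. The statistics that leave a node machine should reveal little about any one record, and the result should survive Byzantine machines, which may send arbitrary values. A common design treats these separately: the node machines add Gaussian noise, and the central processor combines their messages by a robust rule.

In an iterative algorithm the combined value is then sent back to every node machine, including the Byzantine ones. These machines do not see the individual honest messages, and neither does a user of the final estimator. What they learn depends on the aggregation rule. An average hides each machine behind the noise of all honest machines. A robust rule discards information selectively, and it may discard the noise that would have done the hiding. This paper measures that effect.

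\subsection{Problem formulation}

There are $m\ge2$ node machines. Let $\cB\subset\{1,\dots,m\}$ index the Byzantine machines and $\cH$ the honest ones. Consider one coordinate of one round, and take the standard deviation of the privacy noise as the unit. The messages are
\begin{align}\label{model}
Y_j=x_j+Z_j\quad(j\in\cH),\qquad Y_j=x_j\quad(j\in\cB),
\end{align}
where the $Z_j$ are independent $\mathbf N(0,1)$ variables. For an honest machine, $x_j$ is its local statistic. For a Byzantine machine, $x_j$ is any value chosen without sight of the honest noise. The central processor broadcasts $T(Y)$ for a Borel \emph{rule} $T:\R^m\to\R$. We ask how well $T(Y)$ hides a change in one honest $x_i$, in the worst case over all the other values.

The question comes from the quasi-Newton algorithm of \cite{wang2024}. It aggregates five Gaussian-perturbed vectors, coordinate by coordinate, with the DCQ estimator
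\begin{align}\label{dcq}
T_{dcq}(y)=y_{med}-\frac{\sigma\sum_{k=1}^K\sum_{j=1}^m\{\II(y_j\le y_{med}+\sigma\Delta_k)-\kappa_k\}}{m\sum_{k=1}^K\psi(\Delta_k)}.
\end{align}
Here $y_{med}$ is the median, $\sigma$ is a scale that we treat as given, $\kappa_k=k/(K+1)$, $\Delta_k=\Psi^{-1}(\kappa_k)$, and $\Psi,\psi$ are the standard normal distribution function and density. The construction builds on \cite{zou2008} and \cite{tu2021}. Its efficiency for normal messages tends to $3/\pi$ as $K$ grows, so statistically it is almost an average. One might expect it to be almost as private as an average.

The privacy analysis of \cite{wang2024} concerns the messages, and it covers the broadcast by post-processing. Privacy is also imposed on the messages in \cite{allouah2023} and \cite{ng2026}. Better guarantees have been obtained from additional randomness. \cite{allouah2025} use correlated noise shared between machines. \cite{xiang2026}, whose adversary is the same as ours, let the central processor add noise to the trimmed mean of \cite{yin2018}. \cite{yu2026} give information-theoretic bounds on what nonlinear aggregates such as medians reveal.

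That independent local noises add up in a \emph{sum} is the basis of distributed noise generation \citep{dwork2006}. For symmetric nonlinear rules the usual tool is amplification by shuffling \citep{feldman2021}. It gives nothing in model (\ref{model}), because widely separated statistics identify their senders. We are not aware of earlier sharp bounds on the differential privacy that a robust aggregate inherits from independent local noise.

\subsection{Contributions}

We define an amplification factor $A_b(T)$. Against $b$ Byzantine machines, the broadcast is as private as an average of $A_b(T)$ honest messages. Post-processing gives $A_b(T)\ge1$, and the mean has $A_b=m-b$. Our results are as follows.

(1) We determine the factor for composite quantiles. The DCQ estimator has $A_0\le2$ for every $K$. The average of $K$ equally spaced sample quantiles has $A_0=\{1+O(m^{-1/2})\}(1+K^2/m)$. A fixed number of levels is enough for high efficiency, but a growing privacy gain needs $K\gg\sqrt m$.

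(2) We prove that every monotone rule tolerating $f$ Byzantine machines has $A_b\le\max\{1,m-2f-b\}$. With $b=f$, all amplification is lost once $m\le3f+1$, although robust estimation remains possible up to $m=2f+1$.

(3) We show that this threshold is sharp. For all $b\le f<m/2$, the trimmed mean has $A_b\asymp1+(m-2f-b)_+^2/m$. The difficulty is that Byzantine messages carry no noise and can sit exactly where the rule is not smooth. We handle them with an integration by parts identity whose weights leave out two machines.

(4) We repair the DCQ estimator. Started from the trimmed mean and given a continuum of levels, it has $A_f\ge cm$ for any fixed Byzantine proportion below one third, and its efficiency is $3/\pi$.

\subsection{Organization}

Section 2 gives the notation and defines the amplification factor. Section 3 treats composite quantiles. Section 4 establishes the one-third threshold and presents the modified estimator. Section 5 evaluates the bounds, and Section 6 discusses their limits. Section 7 lists the assumptions on the rules. The proofs are in the Supplementary Materials that follow.

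\section{Preliminaries}

\subsection{Notations}

(1) Write $[m]=\{1,\dots,m\}$. For $y\in\R^m$, let $y_{(1)}\le\dots\le y_{(m)}$ be its ordered entries, with ties broken by index. Its Euclidean and $\ell_1$ norms are $\|y\|$ and $\|y\|_1$.

(2) The $i$-th unit vector is $e_i$, the all-ones vector is $\one$, and $\partial_i$ is the derivative in the $i$-th argument. The indicator function is $\II(\cdot)$, and $u_+=\max\{u,0\}$.

(3) We write $u\asymp v$ when $u/v$ lies between two positive absolute constants.

\subsection{Gaussian privacy and the amplification factor}

For probability measures $P$ and $Q$, put
\[
d(P,Q)=\sup_S\big|\Psi^{-1}(P(S))-\Psi^{-1}(Q(S))\big|,
\]
where $S$ ranges over measurable sets and equal infinite values have difference zero. A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if its output laws on adjacent data sets satisfy $d\le\mu$. It is then $(\varepsilon,\delta)$-differentially private for every $\varepsilon\ge0$, with $\delta=\Psi(\mu/2-\varepsilon/\mu)-e^{\varepsilon}\Psi(-\mu/2-\varepsilon/\mu)$. This conversion and the following facts are due to \cite{dong2022}.

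\begin{lemma}\label{gdp}
(1) $d(\mathbf N(u,s^2\mathbf I),\mathbf N(v,s^2\mathbf I))=\|u-v\|/s$, and post-processing does not increase $d$.

(2) Suppose that $d(P,P')\le\mu_1$ and that two Markov kernels satisfy $d(Q_v,Q'_v)\le\mu_2$ for every $v$. Then the joint laws $P(dv)Q_v(dw)$ and $P'(dv)Q'_v(dw)$ are at distance at most $(\mu_1^2+\mu_2^2)^{1/2}$.
\end{lemma}

\begin{definition}
Let $P_x^{\cB}$ be the law of $T(Y)$ in model (\ref{model}). For $0\le b<m$, the \emph{amplification factor} $A_b(T)$ is the largest $A\in[1,\infty]$ such that
\begin{align}\label{defA}
d\big(P_x^{\cB},P_{x+te_i}^{\cB}\big)\le |t|/\sqrt A
\end{align}
for all $\cB$ with $|\cB|\le b$, all $i\notin\cB$, all $x\in\R^m$ and all $t\in\R$.
\end{definition}

The factor is nonincreasing in $b$. It is enough to check (\ref{defA}) for $|\cB|=b$, since we can condition on the noise of some other honest machines and use Lemma \ref{gdp} with $\mu_1=0$.

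This scalar quantity controls a whole algorithm. Suppose that in round $k\in[\tau]$ each honest machine computes a vector in $\R^p$ from its data and the earlier broadcasts, and adds fresh $\mathbf N(\mathbf 0,s_k^2\mathbf I_p)$ noise. The central processor applies a map $y\mapsto s_kT(y/s_k)$ to each coordinate and broadcasts the result. The level $s_k$ and the rules $T$ may depend on the earlier broadcasts. The Byzantine messages may depend on the earlier broadcasts and on independent randomness. Adjacent data sets differ on one honest machine.

\begin{lemma}\label{protocol}
Suppose that at most $b$ machines are Byzantine and that every rule used has $A_b(T)\ge A$. Suppose also that, for every history, the vectors in round $k$ have $\ell_2$-sensitivity at most $\mu_ks_k$, where $\mu_k$ is a constant. Then the sequence of broadcasts is $\mu$-GDP with $\mu^2=A^{-1}\sum_{k=1}^{\tau}\mu_k^2$.
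\end{lemma}

\section{Composite quantile aggregation}

We begin with an elementary observation about (\ref{dcq}).

\begin{proposition}\label{pdcq}
For every $K\ge1$ and $\sigma>0$, $A_0(T_{dcq})=1$ if $m$ is odd, and $A_0(T_{dcq})\le2$ if $m$ is even.
\end{proposition}

\begin{remark}
This does not contradict the guarantee of \cite{wang2024}. It says that the broadcast can reveal as much as the message itself. For odd $m$, the proof also shows that extra $\mathbf N(0,v)$ noise at the central processor raises the factor to at most $1+v$. Noise on the scale of an average, $v\asymp1/m$, does not help.
\end{remark}

The cause is that one message can move the median at unit speed. The next theorem shows that a limit on this speed is enough for amplification.

\begin{theorem}\label{general}
Suppose that $T$ satisfies Assumptions \ref{aeq} and \ref{alip} (equivariance, and influence at most $L$). Then
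\begin{align}\label{g0}
A_0(T)\ge1+\frac{(1/L-1)^2}{m-1},
\end{align}
with equality for the weighted mean that has one weight $L$ and all other weights equal. If Assumption \ref{amon} (monotonicity) also holds, then
\begin{align}\label{gb}
A_b(T)\ge\frac{1}{L^2(\sqrt{m-b}+b)^2}.
\end{align}
\end{theorem}

For ranks $1\le i_1<\dots<i_K\le m$, consider the composite quantile rule
\begin{align}\label{cq}
T_{cq}(y)=\frac1K\sum_{k=1}^Ky_{(i_k)}.
\end{align}
Raising one entry by $t$ raises the order statistics by nonnegative amounts with sum $t$. Hence Theorem \ref{general} applies with $L=1/K$. The following theorem is the converse.

\begin{theorem}\label{ranks}
If $b\ge K-1$, then $A_b(T_{cq})=1$. Otherwise, with $J=K-b-1$,
\[
A_b(T_{cq})\le1+J\max_{k\le J}\frac{k}{i_k}.
\]
\end{theorem}

\begin{coro}\label{spaced}
Let $1\le K\le m$ and $i_k=\lceil k(m+1)/(K+1)\rceil$. Then
\[
\Big(1-\frac1{\sqrt m}\Big)\Big(1+\frac{K^2}m\Big)\le A_0(T_{cq})\le1+\frac{K^2}m.
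\]
Moreover, $A_b(T_{cq})\ge(1+K^2/m)/5$ for all $b\le m/K$. This range includes every number of Byzantine machines that the rule tolerates.
\end{coro}

\begin{remark}\label{central}
The placement of the levels matters little. Any $K$ ranks with $i_1\ge\beta m$ give $1+(K-1)^2/(m-1)\le A_0\le1+K^2/(\beta m)$. For equally spaced levels, the leakage is also visible on events of ordinary probability. If $(m+1)/(K+1)$ is an odd integer, then for a suitable $x$ a shift $t$ changes the law of the broadcast by at least $c\min\{1,|t|(1+K^2/m)^{-1/2}\}$ in total variation, where $c>0$ is absolute.
\end{remark}

\section{The one-third threshold}

\subsection{A limit for all monotone robust rules}

Recall from Assumption \ref{atol} that a rule tolerates $f$ machines if no $f$ messages can move it more than a bounded distance outside the range of the others.

\begin{theorem}\label{limit}
Suppose that $T$ satisfies Assumptions \ref{amon} and \ref{atol}. Then
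\[
A_b(T)\le\max\{1,\;m-2f-b\}.
\]
\end{theorem}

\begin{remark}
No symmetry, equivariance or continuity is assumed. The rule cannot draw noise from $f$ very low honest messages or from $f$ very high ones, because either group might be Byzantine. The actual Byzantine machines then take $b$ of the remaining places and supply no noise. When $m\le2f+b+1$, the proof gives a configuration in which the sign of the broadcast is, in the limit, an optimal threshold test on one honest message.
\end{remark}

\subsection{The trimmed mean}

For $0\le f<m/2$, let $T_{tm}(y)=(m-2f)^{-1}\sum_{l=f+1}^{m-f}y_{(l)}$. This rule is monotone and tolerates $f$ machines. When $b$ is proportional to $m$, the bound (\ref{gb}) is only a constant. The next theorem gives the right order.

\begin{theorem}\label{trim}
Let $q=m-2f-b$ and $h=m-b$. If $q\le1$, then $A_b(T_{tm})=1$. If $q\ge2$, then
\begin{align}\label{tmb}
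\frac{q^2}{(\sqrt h+1+h/q)^2}\le A_b(T_{tm})\le1+\frac{(q-1)^2}{f+q-1}.
\end{align}
In particular, $A_b(T_{tm})\asymp1+q_+^2/m$ for all $b\le f<m/2$.
\end{theorem}

Taking $b=f$ in Theorems \ref{limit} and \ref{trim} gives the threshold.

\begin{coro}\label{third}
Let $A^*(m,f)$ be the supremum of $A_f(T)$ over monotone rules that tolerate $f$ machines. If $2f<m\le3f+1$, then $A^*(m,f)=1$. If $m\to\infty$ and $f/m\to\alpha<1/3$, then
\[
\frac{(1-3\alpha)^2}{1-\alpha}-o(1)\le\frac{A^*(m,f)}m\le1-3\alpha+o(1).
\]
\end{coro}

\begin{remark}
The fraction one third is familiar from Byzantine and approximate agreement \citep{dolev1986}, where faulty machines tell different things to different receivers. Here there is a single honest receiver, and the threshold comes from privacy. It concerns rules that rely on the noise of the node machines. A central processor that adds its own $\mathbf N(0,1/m)$ noise to the trimmed mean, in the manner of \cite{xiang2026}, obtains a factor of at least $(m-2f)^2/m$ for every $b$. Below one third this step improves only the constant. Above one third no monotone rule can replace it.
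\end{remark}

\subsection{A modified DCQ estimator}

Heavy trimming loses the efficiency for which the DCQ estimator was designed. To recover it, replace the median in (\ref{dcq}) by the trimmed mean and let $K\to\infty$. The result is
\begin{align}\label{mod}
T_{mcq}(y)=T_{tm}(y)+\frac{2\sqrt\pi\,\sigma}{m}\sum_{j=1}^m\Big\{\Psi\Big(\frac{y_j-T_{tm}(y)}{\sigma}\Big)-\frac12\Big\}.
\end{align}
The scale $\sigma$ stands for the standard deviation of a message, privacy noise included, so $\sigma\ge1$ in our units.

\begin{theorem}\label{repair}
Fix $\alpha\in(0,1/3)$, and let $f=\lfloor\alpha m\rfloor$ and $\sigma\ge1$.

(1) The rule $T_{mcq}$ tolerates $f$ machines, and $A_f(T_{mcq})\ge c_\alpha m$, where $c_\alpha>0$ depends only on $\alpha$.

(2) Suppose that the messages are i.i.d. $\mathbf N(\theta,\sigma^2)$, after which $o(\sqrt m)$ of them are replaced arbitrarily. Then $\sqrt m(T_{mcq}-\theta)/\sigma\stackrel{d}{\to}\mathbf N(0,\pi/3)$.
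\end{theorem}

\begin{remark}
By Lemma \ref{protocol}, a five-round algorithm that uses (\ref{mod}) and has $\mu$-GDP messages in each round has $O(\mu/\sqrt m)$-GDP broadcasts, in any dimension. The messages are unchanged, so the protection against the central processor is unchanged too. To apply this to the quasi-Newton algorithm of \cite{wang2024}, one must enforce the sensitivity bounds, for example by clipping. The scale $\sigma$ and a noise level common to all honest machines must also be fixed before each round.
\end{remark}

\section{Numerical illustration}

Table \ref{tab} evaluates our bounds for $m=1000$ and $b=f$. No simulation is involved.

\begin{table}[h]
\centering
\caption{Bounds on $A_f$ for $m=1000$, rounded outwards.}\label{tab}
\medskip
\begin{tabular}{lrrrrr}
\toprule
Byzantine machines $f$ & 50 & 100 & 200 & 300 & 333\\
\midrule
DCQ estimator, at most & 2 & 2 & 2 & 2 & 2\\
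Trimmed mean, at least & 665 & 470 & 163 & 8 & 1\\
Trimmed mean, at most & 803 & 613 & 267 & 26 & 1\\
Any monotone rule tolerating $f$, at most & 850 & 700 & 400 & 100 & 1\\
\bottomrule
\end{tabular}
\end{table}

The column $f=100$ corresponds to a simulation setting of \cite{wang2024}. Five rounds with $\mu_k=2$, close to their calibration for $\varepsilon=30$, give $\mu\approx4.47$ by post-processing. With the same noise and the trimmed mean, the broadcasts are $0.21$-GDP.

\section{Discussions}

Statistical efficiency says little about the privacy of a broadcast. For large $K$ the rules (\ref{dcq}) and (\ref{mod}) have nearly the same limit law, while their amplification factors differ by a ratio of order at least $m$.

Several questions remain open. First, our factor is a worst case over all values of the local statistics, and the negative results use widely separated values. On typical homogeneous data the DCQ broadcast may be much more private. Second, we have not found the exact constant in Corollary \ref{third}, or the order of $A^*(m,f)$ when $1\ll m-3f\ll m$. Finally, Theorem \ref{limit} does not cover non-monotone rules, or multivariate rules that mix coordinates, such as filtering.

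\section{Assumptions}

Each result uses only the assumptions that it names.

\begin{assumption}[Equivariance]\label{aeq}
$T(y+t\one)=T(y)+t$ for all $y\in\R^m$ and $t\in\R$.
\end{assumption}

\begin{assumption}[Bounded influence]\label{alip}
There is $L\in[1/m,1]$ such that $|T(y+te_j)-T(y)|\le L|t|$ for all $y$, $t$ and $j$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{amon}
$T$ is nondecreasing in each argument.
\end{assumption}

\begin{assumption}[Tolerance of $f$ machines]\label{atol}
$0\le f<m/2$, and there is a finite $C$ such that $y_{(f+1)}-C\le T(y)\le y_{(m-f)}+C$ for all $y$.
\end{assumption}

\begin{remark}
The restriction $L\ge1/m$ is forced by Assumption \ref{aeq}. Assumption \ref{amon} holds for convex combinations of order statistics, for the Hodges--Lehmann estimator, and for location M-estimators with an increasing score and a fixed scale. In Assumption \ref{atol}, the constant $C$ may depend on $m$ and $T$ in any way.
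\end{remark}

\appendix
\section*{Supplementary Materials}

\section{Proofs by composition}

\begin{proof}[Proof of Lemma \ref{protocol}]
Condition on the randomness of the Byzantine machines, which has the same law under both data sets. Given the earlier broadcasts, the Byzantine messages of round $k$ are fixed and the $p$ coordinates of the next broadcast are independent. Only one honest vector differs between the data sets, say by $v$ with $\|v\|\le\mu_ks_k$. By (\ref{defA}), the two laws of coordinate $l$ are at distance at most $|v_l|/(s_k\sqrt A)$. Lemma \ref{gdp}(2), applied over coordinates, bounds the distance for the round by $\mu_k/\sqrt A$. Apply it again over rounds.
\end{proof}

\begin{proof}[Proof of (\ref{g0})]
We divide the shift between two independent sources of noise, as in privacy amplification by iteration \citep{feldman2018,bok2024}. The mean $\bar Z\sim\mathbf N(0,1/m)$ is independent of $V=Z-\bar Z\one$, which is standard normal on the hyperplane $\one^\perp$. For $\lambda\in[0,1]$, put $V'=V+\lambda t(e_i-\one/m)$. Equivariance gives
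\begin{align*}
T(x+Z)&=\bar Z+T(x+V),\\
T(x+te_i+Z)&=\bar Z+\lambda t/m+T\big(x+V'+(1-\lambda)te_i\big).
\end{align*}
The laws of $V$ and $V'$ are at distance $\lambda|t|\sqrt{1-1/m}$. Given $V=v$ in the first line and $V'=v$ in the second, both outputs are normal with variance $1/m$, and their means differ by at most $|t|\{\lambda/m+(1-\lambda)L\}$. By Lemma \ref{gdp},
\[
d\big(P_x^{\emptyset},P_{x+te_i}^{\emptyset}\big)^2\le t^2\big[\lambda^2(1-1/m)+m\{\lambda/m+(1-\lambda)L\}^2\big].
\]
Take $\lambda=L(mL-1)/(1-2L+mL^2)$, which lies in $[0,1]$. The bracket becomes
\[
\frac{(m-1)L^2}{(m-1)L^2+(1-L)^2},
\]
which proves (\ref{g0}). A weighted mean with weight vector $w$ has normal output, so its factor is $\|w\|^2/\max_jw_j^2$. This gives the equality case.
\end{proof}

\section{Lower bounds in the presence of Byzantine machines}

Fix $\cB$ with $|\cB|=b$ and an honest machine $i$. Put $h=m-b$ and $G=h^{-1/2}\sum_{j\in\cH}Z_j\sim\mathbf N(0,1)$. Let $I(u)=\psi(\Psi^{-1}(u))$. Inside expectations, functions of $y$ are evaluated at $Y$.

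\begin{lemma}\label{score}
(1) Suppose that $|\E\{Z_i\II(T\in S)\}|\le\gamma I(u)$ for all such $\cB$ and $i$, all $x$, and all Borel $S$ with $u=\PP(T\in S)\in(0,1/2]$. Then $A_b(T)\ge\gamma^{-2}$.

(2) Let $W\sim\mathbf N(0,1)$, let $E$ be an event of probability $u\in(0,1/2]$, and let $\xi$ be a random variable in $[0,c]$, with any dependence among the three. Then $|\E(\xi W\II_E)|\le cI(u)$. Also $\E(|W|\II_E)\le2I(u)$ and $u\le2I(u)$.
\end{lemma}

\begin{proof}
(1) As a function of $x_i$, the probability $u$ is smooth, with derivative $\E\{Z_i\II(T\in S)\}$. It is identically $0$, identically $1$, or always in $(0,1)$. In the last case, passing to the complement of $S$ extends the hypothesis to $u>1/2$. The derivative of $\Psi^{-1}(u)$ is then at most $\gamma$ in absolute value, and integration gives (\ref{defA}).

(2) Let $z=-\Psi^{-1}(u)\ge0$. Since $W_+\le z+(W-z)_+$,
\[
\E(W_+\II_E)\le zu+\{\psi(z)-zu\}=I(u).
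\]
The same bound holds for $(-W)_+$, and the first two claims follow. The function $I$ is concave and vanishes at $0$, so $I(u)\ge2uI(1/2)\ge u/2$.
\end{proof}

The next lemma is a two-dimensional form of Gaussian integration by parts \citep{stein1981}. It replaces $Z_i$ by a variable that involves the noise of all honest machines.

\begin{lemma}\label{rot}
Let $T$ be Lipschitz. For each $j\in\cH\setminus\{i\}$, let $a_j$ be a bounded Borel function on $\R^m$ that is Lipschitz in $(y_i,y_j)$, uniformly in the other arguments. Then $\E\{Z_i\varphi(T)\}=\E\{R\varphi(T)\}$ for every bounded Borel $\varphi$, where
\begin{align}\label{R}
R=Z_i\Big(1-\sum_ja_j\partial_jT\Big)+\partial_iT\sum_ja_jZ_j+\sum_j\big(\partial_ia_j\,\partial_jT-\partial_ja_j\,\partial_iT\big)
\end{align}
and the sums run over $j\in\cH\setminus\{i\}$.
\end{lemma}

\begin{proof}
It suffices to show, for each $j$, that
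\begin{align}\label{pair}
\E\big[\varphi(T)\{(a_jZ_i-\partial_ia_j)\partial_jT-(a_jZ_j-\partial_ja_j)\partial_iT\}\big]=0.
\end{align}
The left side is the integral of $\varphi$ against a finite signed measure, so we may assume that $\varphi$ is bounded and continuous. Condition on all messages except $Y_i$ and $Y_j$. As functions of $(z_i,z_j)\in\R^2$, put
\[
F=\int_0^{T}\varphi(v)\,dv,\qquad g=a_j\,\psi(z_i)\psi(z_j).
\]
Then $F$ is Lipschitz, $\nabla F=\varphi(T)\nabla T$ almost everywhere, and $g\in W^{1,1}(\R^2)$. The conditional expectation in (\ref{pair}) equals $\int(\partial_jg\,\partial_iF-\partial_ig\,\partial_jF)$. If $g$ were smooth and compactly supported, both terms would equal $-\int F\,\partial_i\partial_jg$ and the integral would vanish. Such functions are dense in $W^{1,1}(\R^2)$ and $\nabla F$ is bounded, so it vanishes for our $g$ as well.
\end{proof}

\begin{proof}[Proof of (\ref{gb})]
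Take $a_j=1$, and let $w=\sum_{j\in\cH}\partial_jT$. Then (\ref{R}) becomes
\[
R=(1-w)Z_i+\sqrt h\,(\partial_iT)\,G.
\]
Almost surely $T$ is differentiable in the honest arguments, and $0\le\partial_iT\le L$. By equivariance, raising all honest messages by $t$ has the same effect as lowering all Byzantine messages by $t$ and adding $t$ to the output. Hence $0\le1-w\le bL$. Lemma \ref{score} applies with $\gamma=L(b+\sqrt h)$.
\end{proof}

For the trimmed mean we choose the $a_j$ so that the first term of (\ref{R}) almost cancels. Let $r=m-2f\ge2$ and $q=r-b\ge1$. Let $\cM$ be the set of the $r$ retained machines, and put $\chi_j=\II(j\in\cM)$ and $N=|\cM\cap\cH|\ge q$. Almost surely, $\partial_jT_{tm}=\chi_j/r$ for honest $j$. The weight $r/N$ would give the cancellation, but it is discontinuous.

Instead, for $j\in\cH\setminus\{i\}$, delete machines $i$ and $j$ and trim $f$ messages from each end of the remaining list. Call the retained set $\cM_j$, and put
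\[
N_j=2+|\cM_j\cap\cH|.
\]
This count does not depend on $(y_i,y_j)$.

Deleting one machine from a list removes exactly one member of the retained set and adds none. The member removed is that machine if it was retained, the lowest retained machine if it was trimmed below, and the highest if it was trimmed above. So $\cM_j\subset\cM$, and $\cM\setminus\cM_j$ consists of two machines and contains $\cM\cap\{i,j\}$. The difference $N_j-N$ is the number of Byzantine machines among those two. Therefore
\begin{align}\label{count}
0\le N_j-N\le2-\chi_i-\chi_j,\qquad q\le N_j\le r.
\end{align}

\begin{proof}[Proof of the lower bound in (\ref{tmb})]
Take $a_j=r/N_j$. The last sum in (\ref{R}) vanishes, so
\[
R=Z_i\Big(1-\sum_j\frac{\chi_j}{N_j}\Big)+\chi_i\sum_j\frac{Z_j}{N_j}.
\]
If $\chi_i=0$, exactly $N$ of the indices $j$ are retained, and each has $N_j\in\{N,N+1\}$ by (\ref{count}). Hence $R=\zeta Z_i$ with $0\le\zeta\le1/(N+1)$.

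If $\chi_i=1$, the $N-1$ retained indices $j$ have $N_j=N$, and the others have $N_j\in\{N,N+1\}$. Hence
\[
R=\frac{Z_i}N+\sum_j\frac{Z_j}{N_j}=\frac{\sqrt h}{N}\,G-\sum_j\Big(\frac1N-\frac1{N_j}\Big)Z_j.
\]
In both cases $R=\xi G+\zeta Z_i-\sum_j\eta_jZ_j$, with random coefficients
\[
0\le\xi\le\sqrt h/q,\qquad0\le\zeta\le1/q,\qquad0\le\eta_j\le1/q^2.
\]
Apply Lemma \ref{score}(2) to each term. Lemma \ref{score}(1) then holds with $\gamma=(\sqrt h+1+h/q)/q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{repair}]
Write $M=T_{tm}$ and $T=T_{mcq}=M+m^{-1}\sum_{l=1}^m\rho(y_l-M)$, where $\rho(u)=2\sqrt\pi\sigma\{\Psi(u/\sigma)-1/2\}$. Since $\sigma\ge1$,
\[
|\rho|\le\sqrt\pi\sigma,\qquad0\le\rho'\le\sqrt2,\qquad|\rho''|\le1.
\]

(1) The first bound gives Assumption \ref{atol}, and the second shows that $T$ is Lipschitz. Take $b=f$. Then $r\ge\max\{2,m/3\}$ and $q\ge(1-3\alpha)m$. Below, $O(\cdot)$ denotes a deterministic bound whose constant depends only on $\alpha$.

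Let $v_{\cH}=m^{-1}\sum_{l\in\cH}\rho'(y_l-M)$, and define $v_{\cB}$ in the same way. Then $0\le v_{\cB}\le\sqrt2/3<1/2$ and $|1-v_{\cH}-v_{\cB}|\le1$. For honest $j$, almost surely,
\[
\partial_jT=(1-v_{\cH}-v_{\cB})\frac{\chi_j}r+\frac{\rho'(y_j-M)}m=O(m^{-1}).
\]
Summing gives $\sum_{j\in\cH}\partial_jT=\omega(N)$, where
\[
\omega(n)=\frac nr(1-v_{\cB})+\Big(1-\frac nr\Big)v_{\cH}\ge\frac{1-3\alpha}2\qquad\text{for }q\le n\le r.
\]

Take $a_j=1/\omega(N_j)$. Both $v_{\cH}$ and $v_{\cB}$ are Lipschitz in each argument with constant $1/m+1/r$, and $N_j$ does not depend on $(y_i,y_j)$. So Lemma \ref{rot} applies, and $\partial_ia_j$ and $\partial_ja_j$ are $O(m^{-1})$. The last sum in (\ref{R}) is therefore $O(m^{-1})$.

By (\ref{count}), $|\omega(N_j)-\omega(N)|\le2/r$, so $a_j=1/\omega(N)+O(m^{-1})$. It follows that $\sum_{j\in\cH\setminus\{i\}}a_j\partial_jT=1+O(m^{-1})$ and
\[
|R|\le O(m^{-1/2})|G|+O(m^{-1})(1+|Z_i|)+O(m^{-2})\sum_{j\in\cH}|Z_j|.
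\]
Lemma \ref{score} applies with $\gamma=O(m^{-1/2})$.

(2) This is the usual one-step argument. After centring and rescaling, take $\theta=0$ and $\sigma=1$. Let $Y$ be the sample before $b=o(\sqrt m)$ entries are replaced. Its trimmed mean has mean zero, and variance at most $1/r$ by the Gaussian Poincar\'e inequality. After the replacement, the $l$-th order statistic lies between $Y_{(l-b)}$ and $Y_{(l+b)}$. So the trimmed mean changes by at most
\[
b\{Y_{(m-f+b)}-Y_{(f+1-b)}\}/r=o_p(m^{-1/2}),
\]
and its new value satisfies $M=O_p(m^{-1/2})$. As $\rho$ and $\rho''$ are bounded,
\[
T=\frac1m\sum_{l=1}^m\rho(Y_l)+M\Big\{1-\frac1m\sum_{l=1}^m\rho'(Y_l)\Big\}+O(M^2+b/m).
\]
Since $\E\rho'(Y_1)=2\sqrt\pi\int\psi^2=1$, all terms but the first are $o_p(m^{-1/2})$. Finally, $\rho(Y_1)$ is uniform on $[-\sqrt\pi,\sqrt\pi]$ and has variance $\pi/3$.
\end{proof}

\section{Upper bounds}

We use the following consequence of the chi-square tail. If $Z$ is a standard normal vector of fixed dimension, then
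\begin{align}\label{chi}
\Psi^{-1}\big(\PP(\|Z\|\ge v)\big)=-\{1+o(1)\}v\qquad(v\to\infty).
\end{align}

\begin{proof}[Proof of Proposition \ref{pdcq}]
For odd $m$, take $x_1=t$, and put half of the other machines at $-D$ and half at $D$. With probability tending to one as $D\to\infty$, the median is $Y_1$ and every indicator in (\ref{dcq}) takes a value that depends on neither $t$ nor the noise. The output is then $Y_1+c$ for a constant $c$. Its law converges in total variation to $\mathbf N(t+c,1)$, so $A_0\le1$.

For even $m$, take $x_1=t-D$ and $x_2=D$, and split the others equally between $-2D$ and $2D$. With probability tending to one, each level counts exactly $m/2$ messages and the output is $(Y_1+Y_2)/2$. The limit law is $\mathbf N(t/2,1/2)$, so $A_0\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ranks}]
We may assume $b\le K-1$. Let $J=K-b-1$, $n=i_{J+1}$ and $\lambda=\max_{k\le J}k/i_k$, with $\lambda=0$ if $J=0$. Take $\cB=\{i_{J+2},\dots,i_K\}$ and
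\[
x_j=0\quad(j<n),\qquad x_n=nD+t,\qquad x_j=jD\quad(j>n).
\]
With probability tending to one as $D\to\infty$, each machine $j\ge n$ has rank $j$. On this event,
\[
KT_{cq}(Y)-D\sum_{k>J}i_k=t+W,\qquad W=Z_n+\sum_{k\le J}Z_{(i_k)},
\]
where the order statistics are those of $Z_1,\dots,Z_{n-1}$. Apply (\ref{defA}), with $A=A_b(T_{cq})$, to the event that the left side is at most zero. In the limit, for every $t>0$,
\begin{align}\label{tail}
\Psi^{-1}\big(\PP(W\le-t)\big)\ge\Psi^{-1}\big(\PP(W\le0)\big)-t/\sqrt A.
\end{align}

Put $u_l=(-Z_{(l)})_+$, a nonincreasing sequence. Any initial segment $\{1,\dots,l\}$ contains at most $\lambda l$ of the ranks $i_1,\dots,i_J$. Each set $\{l:u_l^2>v\}$ is an initial segment, so integration over $v>0$ gives $\sum_{k\le J}u_{i_k}^2\le\lambda\sum_{l<n}u_l^2$. Two applications of the Cauchy--Schwarz inequality yield
\[
-W\le|Z_n|+\sqrt{J\lambda}\,\Big(\sum_{l<n}Z_l^2\Big)^{1/2}\le\sqrt{1+J\lambda}\;\|(Z_1,\dots,Z_n)\|.
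\]
By (\ref{chi}), the left side of (\ref{tail}) is at most $-\{1+o(1)\}t/\sqrt{1+J\lambda}$ as $t\to\infty$. Hence $A\le1+J\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{spaced}]
The ranks are distinct and lie in $[m]$, because $(m+1)/(K+1)\ge1$. They satisfy $k/i_k\le(K+1)/(m+1)$. Theorems \ref{general} and \ref{ranks} give
\[
1+\frac{(K-1)^2}{m-1}\le A_0(T_{cq})\le1+\frac{K^2-1}{m+1}.
\]
The right side is at most $1+K^2/m$. The left side falls short of $1+K^2/m$ by at most $2K/m\le m^{-1/2}(1+K^2/m)$.

Now let $b\le m/K$. If $K\ge\sqrt m$, then (\ref{gb}) gives $A_b\ge K^2/(4m)$. For smaller $K$ this holds because $A_b\ge1$. Thus $A_b\ge\max\{1,K^2/(4m)\}\ge(1+K^2/m)/5$. Finally, tolerating $f$ machines requires $f\le i_1-1<(m+1)/(K+1)\le m/K$.
\end{proof}

\begin{proof}[Proof of the total variation bound in Remark \ref{central}]
Let $\ell=(m+1)/(K+1)$. For each $k<K$, give a common location to the $\ell$ machines whose indices are centred at $k\ell$. Place these groups and the remaining single machines in index order, and let the gaps between them tend to infinity. Shift machine $K\ell$ by $t\ne0$. After centring, the law of $KT_{cq}$ converges in total variation to that of $t+W$. Here $W$ is a standard normal variable plus $K-1$ independent medians of $\ell$ standard normal variables.

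Such a median has variance $O(1/\ell)$, so $V=\operatorname{Var}(W)=O(1+K^2/m)$. By Chebyshev's inequality, shifting $W$ by at least $4\sqrt V$ changes its law by at least $1/2$ in total variation. By the triangle inequality, a shift $t$ changes it by at least $1/(2\lceil4\sqrt V/|t|\rceil)$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{trim}]
Theorem \ref{ranks}, with $K=m-2f$ and $i_k=f+k$, gives both the case $q\le1$ and the upper bound in (\ref{tmb}). If $b\le f$ and $q\ge2$, then $f+q\ge m/3$, so that upper bound is at most $1+3q^2/m$. If $q\ge\sqrt m$, the lower bound in (\ref{tmb}) is at least $q^2/(9m)$. For smaller $q$, the bound $A_b\ge1$ is enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Put $r=m-2f$, $n=\max\{1,r-b\}$ and $A=A_b(T)$. Split the machines into blocks of sizes $f$, $r$ and $f$.

\emph{Step 1: remove the noise of the outer blocks.} For $v\in\R^r$, define
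\[
g(v)=\lim_{a\to\infty}\lim_{c\to\infty}\II\{T(-a\one,v,c\one)>0\}.
\]
Both limits exist by monotonicity, and $g$ is a nondecreasing Borel function with values in $\{0,1\}$. The iterated limit is unchanged if fixed vectors are added to the two outer blocks. Indeed, by monotonicity the perturbed indicator lies between two unperturbed ones in which $a$ and $c$ are shifted by a constant. By Assumption \ref{atol}, $g(t\one)=1$ and $g(-t\one)=0$ for $t>C$.

\emph{Step 2: place the Byzantine machines.} Pass from $-t\one$ to $t\one$ one coordinate at a time. At some step $g$ changes, so there are $v^0$ and $v^1$, differing only in a coordinate $i$, with $g(v^0)=0$ and $g(v^1)=1$. Choose $n$ machines of the middle block, including $i$, to be honest. The other $r-n\le b$ machines of that block are Byzantine and send their coordinates of $v^0$. Both outer blocks are honest.

As a function of the $n$ honest middle messages, $g$ is the indicator of an upward closed set $U\subset\R^n$ that is neither empty nor all of $\R^n$. Thus $U$ contains an upper orthant and its complement contains a lower orthant. In particular,
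\[
F(x)=\Psi^{-1}\big(\PP(x+Z\in U)\big),\qquad x\in\R^n,
\]
is finite. Apply (\ref{defA}) to the event $\{T>0\}$, one coordinate at a time, and take the iterated limit by dominated convergence. This gives
\begin{align}\label{l1}
|F(x)-F(x')|\le\|x-x'\|_1/\sqrt A\le\sqrt{n/A}\;\|x-x'\|.
\end{align}

\emph{Step 3: compare $F$ with the distance to $U$.} The distance to $U$ is continuous and unbounded. So for every $D>0$ there are a point $x$ at distance $D$ from $U$ and a point $x'\in U$ with $\|x-x'\|\le D+1$. Since $U$ is upward closed, $F(x')\ge\Psi^{-1}(2^{-n})$. Since $x+Z\in U$ requires $\|Z\|\ge D$, (\ref{chi}) gives $F(x)\le-\{1+o(1)\}D$. Insert both bounds in (\ref{l1}), divide by $D$ and let $D\to\infty$. We obtain $1\le\sqrt{n/A}$, that is, $A\le n$.
\end{proof}

\end{document}
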